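# Cross-validated bandwidth selection on the whole line for kernel density estimators from heavily right-censored samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares cross-validation for the Kaplan–Meier kernel density estimator is studied with the squared error integrated over the whole line and with no restriction on the bandwidth. The kernel is a symmetric, Hölder continuous probability density with compact support. The target is the identifiable part of the lifetime density, assumed square integrable. Under either of two tail conditions, the error splits asymptotically into three parts and cross-validation is asymptotically optimal in probability. The first condition limits the censoring and requires no smoothness, and a stronger moment condition gives almost sure convergence. The second involves only the density. For kernels with $2K(0)>\int K^2$, it is necessary and sufficient for optimality under every censoring law with sufficient follow-up.

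## 1. Introduction.

Kernel estimators of a density from right-censored data go back to Blum and Susarla (1980) and Földes, Rejtő and Winter (1981). For complete samples, the bandwidth chosen by least-squares cross-validation [Rudemo (1982), Bowman (1984)] was proved asymptotically optimal by Hall (1983) and Stone (1984). Marron and Padgett (1987) carried this result over to censored samples. They assume Hölder continuity of the density, a continuous censoring law and bandwidths in $[n^{-1+\varepsilon},n^{-\varepsilon}]$. Above all, they measure the error only on a fixed interval that stops short of the end of the data.

Patil (1993) later found the rate of convergence of the cross-validated bandwidth. Other selectors were studied by Sánchez-Sellero, González-Manteiga and Cao (1999), and penalized projection estimators by Brunel and Comte (2005). Giné and Guillou (2001) obtained uniform rates over data-dependent intervals. Whole-line limit theory is available for the product-limit estimator [Gill (1983)] and for its quadratic functionals with a fixed kernel [Fernández and Rivera (2020)], under integrability conditions. We know of no whole-line optimality theorem for cross-validation from censored data.

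The difficulty is that the usual variance constant, the integral of the density divided by the censoring survival function, is often infinite. This happens already for exponential lifetimes with exponential censoring at an equal or greater rate. Under heavy censoring, a few uncensored observations can account for most of the variance.

Section 3 gives a representation of the error that allows for this. Section 4 proves optimality of cross-validation under either of two tail conditions. For the usual kernels, it also identifies exactly those square integrable densities for which optimality holds under every censoring law with sufficient follow-up. The exponential, lognormal and Pareto densities are among them, and the uniform density is not. The proofs are in Section 5.

## 2. The estimator.

Let $X_1^0,X_2^0,\ldots$ be i.i.d. lifetimes with density $f^0$ and survival function $S$. Let $U_1,U_2,\ldots$ be i.i.d. censoring times in $[0,\infty]$, independent of the lifetimes, and put $G(t)=P(U_1\ge t)$. The function $G$ may have jumps. We observe $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1_{[X_i^0\le U_i]}$ for $i\le n$. An observation with $\Delta_i=1$ is called a *death*. Almost surely, no death is tied with another observation.

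Put $\pi=SG$ and $\tau=\sup\{t:\pi(t)>0\}$. The data identify only
$$f=f^0 1_{[0,\tau]},$$
and this is our target. Follow-up is *sufficient* if $G(t)>0$ whenever $S(t)>0$, in which case $f=f^0$. Write $\mu(dt)=f(t)\,dt$ and $\bar\mu(t)=\mu(t,\infty)$.

Let $X_{(i)}$ be the ordered observations, with indicators $\Delta_{(i)}$, and let $Y(t)=\#\{i:X_i\ge t\}$. For $t\le X_{(n)}$ define, with products over $\{i:X_{(i)}<t\}$,
$$\hat P(t)=\prod\Big(\frac{n-i}{n-i+1}\Big)^{\Delta_{(i)}},\quad \hat G(t)=\prod\Big(\frac{n-i}{n-i+1}\Big)^{1-\Delta_{(i)}},\quad G^*(t)=\prod\Big(\frac{n-i+1}{n-i+2}\Big)^{1-\Delta_{(i)}}.$$
The first two are the left-continuous Kaplan–Meier estimators of $S$ and $G$, and the third is the modification of Blum and Susarla (1980). Set $\hat P=0$ after $X_{(n)}$. Since $\prod_{y>Y}(1-y^{-2})=Y/(Y+1)$, we have on $[0,X_{(n)}]$
$$\hat P\hat G=Y/n,\qquad Y/(Y+1)\le \hat G/G^*\le1. \tag{2.1}$$

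Put
$$W_i=\frac{\Delta_i}{n\hat G(X_i)},\qquad W_i^*=\frac{\Delta_i}{nG^*(X_i)},$$
and let $\hat\mu$ be the measure with mass $W_i$ at $X_i$. With $K_h(x)=h^{-1}K(x/h)$, the estimator is
$$\hat f_h(x)=\sum_i W_iK_h(x-X_i).$$
This is formula (2.1) of Marron and Padgett (1987). A censored largest observation receives no mass.

The following are assumed throughout: $P(\Delta_1=1)>0$, $\int f^2<\infty$, and $K$ is a symmetric probability density with compact support, Hölder continuous of some order $\alpha\in(0,1]$.

## 3. Asymptotic representation.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\mathbb R)$. Put
$$\mathrm{ISE}(h)=\|\hat f_h-f\|^2,\qquad B(h)=\|K_h*f-f\|^2.$$
With $f_t=f1_{[0,t]}$, let
$$b_t(h)=\|K_h*f_t-f_t\|^2+\int_t^\infty f^2.$$
Let $Z$ be the time of the last death ($Z=0$ if there is none), and define
$$R(h)=\|K\|^2\,V/h+b_Z(h),\qquad V=\sum_iW_i^2.$$
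Thus $R$ consists of a variance term with a random coefficient, a squared bias term, and the loss from the part of $f$ beyond the last death.

Three conditions will be used. In the first, $t$ increases to the right endpoint of the support of $\mu$.
$$\frac{\bar\mu(t)}{G(t)}=o\Big(\int_0^t\frac{d\mu}{G}\Big). \tag{C}$$
$$\int G^{-1-\delta}\,d\mu<\infty\quad\text{for some }\delta>0. \tag{C+}$$
$$\eta(h):=\sup_{t\in\mathbb R}\frac{h^{-1}\mu(t,t+h]^2}{B(h)+\int_t^\infty f^2}\to0\quad\text{as }h\to0. \tag{T}$$

**THEOREM 3.1.** *Under the assumptions of Section 2 and either* (C) *or* (T),
$$\sup_{h>0}\Big|\frac{\mathrm{ISE}(h)}{R(h)}-1\Big|\to0\quad\text{in probability}.$$
*Under* (C+) *the convergence is almost sure.*

**REMARK 3.1.** Condition (C) is modeled on Lévy's condition for attraction to the normal law. It holds if $\int d\mu/G<\infty$, because $\bar\mu(t)/G(t)\le\int_t^\infty d\mu/G$. In that case $nV\to\int d\mu/G$ in probability [Fernández and Rivera (2020), Lemma 2.7], which gives the familiar variance term. It also holds whenever $\bar\mu/G$ is bounded. This covers $G=S$, and uniform censoring of a bounded density, where the integral may diverge.

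**REMARK 3.2.** Condition (T) does not depend on $K$, by (5.1) below. It holds whenever $f$ has a square integrable second derivative on some $(t_0,\infty)$ with $\bar\mu(t_0)>0$.

Indeed, the ratio in (T) tends to zero uniformly in $t\le t_0$, since its numerator is at most $\int_t^{t+h}f^2$. For $x>t>t_0$, average the inequality
$$f(x)\le|f(x)-2f(x+s)+f(x+2s)|+2f(x+s)$$
over $0<s<\lambda h$. The Schwarz inequality gives
$$hf(x)^2\le C\lambda^3h^4\int_x^{x+2\lambda h}(f'')^2+\frac8\lambda\int_t^\infty f^2 .$$
For fixed $\lambda$ the first term is uniformly $o(h^4)$, hence $o(B(h))$ by (5.1). Now let $\lambda\to\infty$.

So (T) holds for the exponential, lognormal and Pareto densities, and for gamma and Weibull densities with shape above $1/2$. It fails for the uniform density on $[0,1]$, as $t=1-h$ shows.

## 4. Automatic bandwidth selection.

We use the criterion of Marron and Padgett (1987), with the weight function removed:
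$$\mathrm{CV}(h)=\|\hat f_h\|^2-\frac{2n}{n-1}\sum_{i\ne j}W_i^*W_j^*K_h(X_i-X_j).$$
Let $\hat h$ be any random bandwidth with $\mathrm{CV}(\hat h)\le\inf_{h>0}\mathrm{CV}(h)+1/n$.

**THEOREM 4.1.** *Under the assumptions of Section 2 and either* (C) *or* (T),
$$\frac{\mathrm{ISE}(\hat h)}{\inf_{h>0}\mathrm{ISE}(h)}\to1\quad\text{in probability}. \tag{4.1}$$
*Under* (C+) *the convergence is almost sure.*

Condition (T) cannot be weakened.

**THEOREM 4.2.** *Let $K$ be as in Section 2 with $2K(0)>\|K\|^2$, and let $f^0$ be square integrable. Then* (4.1) *holds for every censoring law with sufficient follow-up if and only if $f^0$ satisfies* (T). *If* (T) *fails, there is a discrete censoring law with sufficient follow-up such that, for every $x$,*
$$\limsup_{n\to\infty}P\Big[\mathrm{ISE}(\hat h)>x\inf_h\mathrm{ISE}(h)\Big]>0.$$

The extra kernel condition holds whenever $K$ is largest at the origin. With no tail condition at all, a weaker guarantee remains.

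**THEOREM 4.3.** *For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and $K$, such that under the assumptions of Section 2 alone,*
$$\limsup_{n\to\infty}P\Big[\mathrm{ISE}(\hat h)>C\inf_hR(h)\Big]\le\varepsilon .$$

**REMARK 4.1.** Censoring the data additionally at a fixed $T<\tau$ makes (C+) automatic. Optimality for the target $f^01_{[0,T]}$ then holds almost surely, with no smoothness and over all bandwidths. Marron and Padgett also treat general weight functions on $[0,T]$ and a second estimator. These are not considered here. We do not claim that (C) is necessary, nor that (T) alone gives almost sure convergence.

## 5. Proofs of theorems.

The time axis is cut at a point after which $M$ deaths are expected. Before the cut, the martingale methods of Gill (1980, 1983) give bounds that depend on neither $f$ nor $G$. Iterated martingale integrals were used for Kaplan–Meier quadratic forms by Fernández and Rivera (2020). The deaths after the cut are few enough to be treated individually.

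Positive constants $C,c$ depend only on $K$ and on their subscripts, unless stated otherwise. The $L^p(P)$ norm is written $|\cdot|_p$. Put $L=K*K$ and $\nabla_sg(x)=g(x)-2g(x+s)+g(x+2s)$. For square integrable $g$, with Fourier transform $\mathcal Fg$, let
$$D_g(h)=\int|\mathcal Fg(y)|^2\min(1,|hy|)^4\,dy .$$
This function is continuous and nondecreasing, and $D_g(\lambda h)\le\lambda^4D_g(h)$ for $\lambda\ge1$. For $\kappa\in\{K,L\}$ we have $1-\mathcal F\kappa(y)\asymp\min(1,y^2)$. Plancherel's identity therefore gives
$$\|\kappa_h*g-g\|^2\asymp D_g(h),\qquad \sup_{0<s\le h}\|\nabla_sg\|^2\le CD_g(h),\qquad B(h)\ge cB(1)\min(1,h)^4. \tag{5.1}$$
After rescaling, we may assume that $K$ vanishes outside $[-1/4,1/4]$.

Let $1\le M<nP(\Delta_1=1)$, put $\omega=1/(nG)$, and choose $u$ with
$$\int_u^\infty d\mu/\omega=M .$$
Deaths in $[0,u]$ are *early* and the others are *late*. Since $G>0$ $\mu$-almost everywhere, $\bar\mu(u)\to0$ when $M/n\to0$. From now on write
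$$g=f_u,\quad D=D_g,\quad b=b_u,\quad \rho=\int_u^\infty f^2,\quad \nu(dt)=\omega g\,dt,\quad v=\nu(\mathbb R)+M\omega(u)^2,$$
$$r(h)=v/h+D(h),\qquad R_u(h)=\|K\|^2V/h+b(h).$$
Because $\omega$ is nondecreasing, for $t\le u$,
$$n\pi(t)\ge M,\qquad \omega(t)^2\le v/M,\qquad \omega(t)\mu(t,u]\le v. \tag{5.2}$$
The triangle inequality, and the identity $\nabla_hg=f$ on $(u-h,u]$, give
$$B(h)\le5b(h),\qquad \int_{u-h}^\infty f^2\le Cb(h). \tag{5.3}$$
The bounds (5.3) hold for any cut point $u$.

The first two lemmas control the weights and the early deaths.

**LEMMA 1.** *For every $p$, the following hold with probability at least $1-C_pM^{-p}$. The ratios $\hat P/S$ and $Y/(n\pi)$ lie in $[1/2,2]$ on $[0,u]$. The number of late deaths lies in $[M/2,2M]$. Also $\sum_{\rm early}W_i^2\le20v$ and $v\le64V$.*

**LEMMA 2.** *Let $(w_i)$ be either $(W_i)$ or $(W_i^*)$. There is a random variable $\gamma$ such that, for every $p$, with probability at least $1-C_pM^{-p}$, for all $h>0$ and $\kappa\in\{K,L\}$,*
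$$\Big|\sum_{i\ne j\ \rm early}w_iw_j\kappa_h(X_i-X_j)-\langle\kappa_h*g,g\rangle-2\gamma\Big|\le CM^{-1/40}r(h),$$
$$\Big|\sum_{i\ \rm early}w_i(\kappa_h*g)(X_i)-\langle\kappa_h*g,g\rangle-\gamma\Big|\le CM^{-1/40}r(h),$$
$$\hat\mu(u-h,u]\le2\mu(u-h,u]+M\sqrt v .$$

For the late deaths, put $W_+=\hat\mu(u,\infty)$ and
$$\beta(h)=\sup_{t\ge u-h}\mu(t,t+h],\qquad \hat\beta(h)=\hat\mu(u-h,u]+\max_{i\ \rm late}\hat\mu(X_i-h,X_i).$$
By (5.3) and the Schwarz inequality,
$$\beta(h)^2/h\le Cb(h). \tag{5.4}$$

**LEMMA 3.** *With probability at least $1-C/M$,*
$$\hat\beta(h)\le CM^5\beta(h)\ \text{ for all }h,\qquad W_+\le M\bar\mu(u),\qquad W_++\mu(u,Z]\le CM^2\sqrt V.$$

**PROOF OF THEOREMS 3.1 AND 4.1.** Work on the events of Lemmas 1 and 2, where $r\le CR_u$ and $Z>u$. We have
$$\|\hat f_h\|^2=\frac{\|K\|^2V}{h}+\sum_{i\ne j}W_iW_jL_h(X_i-X_j),\qquad\langle\hat f_h,f\rangle=\sum_iW_i(K_h*f)(X_i),$$
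$$b_t(h)=\|f\|^2+\langle(L_h-2K_h)*f_t,f_t\rangle .$$
For $\kappa\in\{K,L\}$, the function $\kappa_h$ is at most $C/h$ and vanishes outside $[-h/2,h/2]$. In particular, $\kappa_h*f\le C\beta(h)/h$ on $(u,\infty)$. The terms not covered by Lemma 2 are thus bounded as follows.

- Pairs containing a late death contribute at most $CW_+\hat\beta(h)/h$ to either double sum.
- Late deaths contribute at most $CW_+\beta(h)/h$ to $\langle\hat f_h,f\rangle$.
- Replacing $f$ by $g$ in the early part of $\langle\hat f_h,f\rangle$ changes it by at most $C\hat\beta(h)\mu(u,u+h]/h$.

Similarly,
$$|b_Z(h)-b(h)|=|\langle(L_h-2K_h)*(f_Z+g),f_Z-g\rangle|\le C\beta(h)\mu(u,Z]/h. \tag{5.5}$$
All four bounds are at most $C\mathcal T(h)$, where
$$\mathcal T(h)=h^{-1}[\beta(h)+\hat\beta(h)]\,\big\{W_++\mu(u,Z]+\mu(u,u+h]\big\}.$$

Now insert Lemma 2. The variable $\gamma$ cancels in ISE, and in CV it contributes a term free of $h$. Also $\langle K_h*g,g\rangle\le\|f\|^2$. Hence, for a random variable $c_n$ not depending on $h$,
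$$\mathcal E:=|\mathrm{ISE}-R_u|+|\mathrm{CV}-c_n-R_u|+|R-R_u|\le CM^{-1/40}R_u+C\mathcal T+C\|f\|^2/n . \tag{5.6}$$

Since $64V\ge v\ge\mu[0,u]/n$, (5.1) and (5.3) show that $n^{4/5}\inf R_u$ is bounded away from zero when $M/n\to0$. Terms of order $1/n$ are therefore negligible. If $\mathcal E\le\varepsilon R_u$ for all $h$, with $\varepsilon<1$, then
$$\Big|\frac{\mathrm{ISE}}R-1\Big|\le\frac{2\varepsilon}{1-\varepsilon},\qquad \frac{\mathrm{ISE}(\hat h)}{\inf\mathrm{ISE}}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2+o(1).$$
It remains to bound $\mathcal T/R_u$.

For convergence in probability, fix $M$ and work also on the event of Lemma 3. There,
$$\mathcal T(h)^2\le C_M\frac{\beta(h)^2}{h}\min\Big\{\frac{\bar\mu(u)^2}{h},\ \frac Vh+\rho\Big\}. \tag{5.7}$$
It suffices to show that $\sup_h\mathcal T/R_u\to0$ on these events, and then to let $M\to\infty$.

*Suppose* (T) *holds.* By (5.3), $\beta(h)^2/h\le C\eta(h)b(h)$, so $\mathcal T(h)^2\le C_M\eta(h)R_u(h)^2$. This handles $h\le h_1$ for small $h_1$. For $h>h_1$, the function $R_u\ge B/5$ is bounded away from zero, while $\bar\mu(u)^2/h\to0$ uniformly. So (5.4) and (5.7) handle this range.

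*Suppose* (C) *holds.* By (5.4) and (5.7) it suffices to prove $\bar\mu(u)^2=o(v)$. Choose $u'$ with $\bar\mu(u')=\bar\mu(u)/2$, and put $z=\omega(u')\bar\mu(u')$. Then $\int_0^{u'}\omega\,d\mu\le v+z$, so (C) gives $z=o(v+z)$, that is, $z=o(v)$. Also
$$M\ge\int_u^{u'}d\mu/\omega\ge\bar\mu(u')/\omega(u').$$
Hence $\bar\mu(u)^2\le4Mz=o(v)$.

*Suppose* (C+) *holds.* Constants may now depend on $f^0$ and $G$. Put $s=(1+\delta)/(2+\delta)>1/2$, and take $M=n^a$ with $0<2a<s-1/2$. By the Borel–Cantelli lemma, the events of Lemmas 1 and 2 almost surely occur for all large $n$. Hölder's inequality gives
$$\bar\mu(u)\le\Big(\int_u^\infty G\,d\mu\Big)^s\Big(\int G^{-1-\delta}d\mu\Big)^{1-s}\le CMn^{-s}.$$

We claim that also $W_+\le CMn^{-s}$ eventually. If $S(\tau)=0$, then $W_+\le\hat P(u)\le2\bar\mu(u)$. Suppose $S(\tau)>0$. Since $E[\Delta_1G(X_1)^{-2-\delta}]<\infty$, almost surely for large $n$ every death with $i\le n$ has $G(X_i)\ge n^{s-1}$. Moreover, $\sup|Y-n\pi|=O(\sqrt{n\log n})$ almost surely. Thus $W_i\le1/Y(X_i)\le Cn^{-s}$ for every death, and the claim follows.

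Finally, $W_+\le\sqrt{2MV}$, so the last bound of Lemma 2 and (5.4) give $\beta+\hat\beta\le CM\sqrt{hR_u}$. Since $hR_u\ge c/n$, we obtain $\mathcal T\le CM^2n^{1/2-s}R_u$. By (5.6), $\sup_h\mathcal E/R_u\to0$ almost surely. □

The lemmas are proved next, followed by Theorems 4.2 and 4.3.

**PROOF OF LEMMA 1.** The process counting deaths has the continuous compensator $\mathcal A(t)=\int_0^tYf^0/S$. Let $\mathcal M$ be the compensated process. Put $\hat\omega=\hat P/Y=1/(n\hat G)$, which is nondecreasing on $[0,X_{(n)}]$. On that interval [Gill (1980, 1983)],
$$\frac{\hat P(t)}{S(t)}=1-\int_{[0,t)}\frac{\hat\omega}{S}\,d\mathcal M. \tag{5.8}$$
For predictable $\psi$ and $p\ge2$, we use the Rosenthal-type inequality [see Marinelli and Röckner (2014)]
$$E\sup_t\Big|\int_0^t\psi\,d\mathcal M\Big|^p\le C_pE\Big[\Big(\int\psi^2d\mathcal A\Big)^{p/2}+\int|\psi|^pd\mathcal A\Big].$$

Let $J(t)$ be the indicator that $t\le u$, $\hat P(t)\le2S(t)$ and $Y(t)\ge n\pi(t)/2$. Let $\theta$ be either $1$ or $\hat G/G^*$. These processes are predictable. Define $d\xi=J\theta\hat\omega\,d\mathcal M$. Since $J\hat\omega\le4\omega$ and $J\hat\omega^2d\mathcal A\le8\,d\nu$, for predictable $\phi$,
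$$E\sup_t\Big|\int_0^t\phi\,d\xi\Big|^p\le C_pE\Big[\Big(\int\phi^2d\nu\Big)^{p/2}+\int|\phi|^p\omega^{p-2}d\nu\Big]. \tag{5.9}$$

Put $\zeta(t)=\int_0^tJ\hat\omega S^{-1}d\mathcal M$. For $t\le u$, both $\int_0^tS^{-2}d\nu$ and $\sup_{[0,t]}\omega/S$ are at most $1/(n\pi(t))\le1$. Therefore
$$\Big|\sup_{s\le t}|\zeta(s)|\Big|_p\le C_p(n\pi(t))^{-1/2}\le C_pM^{-1/2}. \tag{5.10}$$
The process $Y/(n\pi)$ is a martingale on $[0,u]$, and $Y(u)$ is binomial with mean at least $M$. By Doob's inequality, $\sup_{[0,u]}|Y/(n\pi)-1|$ also has $L^p$ norm at most $C_pM^{-1/2}$. So this supremum and $\sup|\zeta|$ are both below $1/2$, with the required probability.

On this event $J=1$ on $[0,u]$. Otherwise, let $\sigma=\inf\{t\le u:\hat P(t)>2S(t)\}$. Left continuity gives $J=1$ on $[0,\sigma]$, and then (5.8) gives $\hat P(\sigma+)<\frac32S(\sigma)$, a contradiction. Thus $\hat P(t)/S(t)=1-\zeta(t-)$ on $[0,u]$. This proves the first assertion and shows that $\omega/4\le\hat\omega\le4\omega$ there.

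The number of late deaths is binomial with mean $M$. The sum $\sum_{\rm early}\omega(X_i)^2$ has mean $\nu(\mathbb R)$, summands at most $v/M$, and variance at most $v^2/M$. By Bernstein's inequality, outside probability $Ce^{-cM}$, the count lies in $[M/2,2M]$ and the sum is within $v/4$ of its mean. Then $\sum_{\rm early}W_i^2\le20v$. Each late weight is at least $\hat\omega(u)\ge\omega(u)/4$, so
$$16V\ge\nu(\mathbb R)-v/4+M\omega(u)^2/2\ge v/4.\qquad\square$$

The proof of Lemma 2 rests on a deterministic inequality, which takes the place of smoothness and moment assumptions. Define $h_0$ and $r_0$ by $v/h_0=D(h_0)=r_0$. This is possible because $g\neq0$. Note that $r(h)\ge r_0$ for every $h$.

**LEMMA 4.**
$$Q:=\int\omega^2g^2\le CM^{-1/5}vr_0,\qquad \int\frac{g^2}{n\pi}\le CM^{-1/5}r_0 .$$

**PROOF OF LEMMA 4.** Let $H=M^{1/5}h_0$ and $d=H^{-1}\int_0^H|\nabla_sg|\,ds$. By (5.1), $\|d\|^2\le CM^{4/5}r_0$. Since $g\ge0$, we have $g(t)\le|\nabla_sg(t)|+2g(t+s)$. Averaging over $s$ gives $g(t)\le d(t)+2\mu(t,u]/H$ for $t\le u$. Multiplying by $g(t)$ and using $gd\le(g^2+d^2)/2$,
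$$g(t)^2\le d(t)^2+4g(t)\mu(t,u]/H .$$
Multiply by $\omega^2$ and integrate over $[0,u]$. By (5.2), $Q\le v\|d\|^2/M+4v^2/H$. Multiplying instead by $1/(n\pi)=\omega/S$, and using $\mu(t,u]\le S(t)$, bounds the second integral by $\|d\|^2/M+4v/H$. Finally, $v/H=M^{-1/5}r_0$. □

**PROOF OF LEMMA 2.** Take $\theta=1$ for the weights $W_i$ and $\theta=\hat G/G^*$ for $W_i^*$. We may assume $p\ge4$ and $\alpha p>1$.

*Step 1: the drift.* On the event constructed in Lemma 1, the measure with masses $w_i$ at the early deaths equals
$$(g+q)\,dt+d\xi,\qquad q=(\theta\hat P/S-1)g .$$
By (2.1), $|q|\le\bar q:=(|\zeta|+4/(n\pi))g$ almost everywhere. By Minkowski's inequality, (5.10) and Lemma 4, the variable $\Xi_1=\|\bar q\|/\sqrt{r_0}$ satisfies $|\Xi_1|_p\le C_pM^{-1/10}$.

*Step 2: the double integral.* For $j\in\mathbb Z$ let $a=a_j=2^jh_0$, so that $v/a=2^{-j}r_0$. Let $k$ be even and continuous, vanish outside $[-2a,2a]$, and satisfy $|k|\le\epsilon/a$. Put
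$$\phi(t)=\int_{[0,t)}k(t-s)\,d\xi(s),\qquad I(k)=\int\phi\,d\xi .$$
The process $\phi$ is left continuous and adapted, hence predictable. By the Schwarz inequality and Lemma 4,
$$\int k(t-s)^2\,\nu(ds)\le\epsilon^2a^{-2}(4aQ)^{1/2}\le C\epsilon^2a^{-2}v\chi,\qquad \chi=M^{-1/10}2^{j/2}.$$
For fixed $t$, (5.9) and (5.2) give
$$|\phi(t)|_p\le C_p\epsilon a^{-1}\sqrt v\,\big(\chi^{1/2}+M^{1/p-1/2}\chi^{1/p}\big).$$
A second use of (5.9), with Minkowski's inequality, gives $|I(k)|_p\le C_p\sqrt v\sup_t|\phi(t)|_p$. Since $v/a\le\min(1,2^{-j})r(a)$, it follows that
$$|I(k)|_p\le C_p\epsilon M^{-1/20}2^{-|j|/(2p)}r(a). \tag{5.11}$$

*Step 3: the linear term.* Put $\ell(k)=\int(k*g)\,d\xi$. Suppose that $k$ is as in Step 2 and $\int k=0$. Then $|\mathcal Fk(y)|\le C\epsilon\min(1,|ay|)^2$ and $\int|\mathcal Fk|^2\le C\epsilon^2/a$. Consequently,
$$\int|\mathcal Fk(y)|^2\min(1,|ay|)^{-4}dy\le C\epsilon^2/a.$$
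Plancherel's identity, Fourier inversion and the Schwarz inequality yield
$$\|k*g\|^2\le C\epsilon^2D(a),\qquad \sup|k*g|^2\le C\epsilon^2D(a)/a .$$
Therefore
$$\int(k*g)^2d\nu\le\sup|k*g|\,\|k*g\|\,Q^{1/2}\le C\epsilon^2D(a)(Q/a)^{1/2}.$$
Now (5.9), (5.2) and Lemma 4 give
$$|\ell(k)|_p\le C_p\epsilon\sqrt{D(a)}\Big[\Big(\frac Qa\Big)^{1/4}+\Big(\frac v{Ma}\Big)^{1/2}\Big]\le C_p\epsilon M^{-1/20}\sqrt{D(a)r_0}\,(2^{-j/4}+2^{-j/2}).$$
We have $\sqrt{D(a)r_0}\le\min(1,2^j)r(a)$, since $D(a)\le r_0\le2^jr(a)$ when $j<0$. So $\ell(k)$ also satisfies the bound (5.11).

*Step 4: uniformity in $h$.* Kolmogorov's criterion says the following. If a continuous process on $[a,2a]$ has increments of $L^p$ norm at most $\Theta(|h-h'|/a)^\alpha$, with $\alpha p>1$, then its oscillation has $L^p$ norm at most $C_p\Theta$.

For $\kappa\in\{K,L,L*L\}$ and $h,h'\in[a,2a]$, Steps 2 and 3 apply to $\kappa_h-\kappa_{h'}$ with $\epsilon=C(|h-h'|/a)^\alpha$. Step 2 also applies to $\kappa_a$, and Step 3 to $K_a-L_a$, with $\epsilon=C$. Summing (5.11) over $j$ shows that
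$$\Xi_2=\max_{\kappa\in\{K,L,L*L\}}\ \sup_{h>0}\frac{|I(\kappa_h)|}{r(h)}$$
satisfies $|\Xi_2|_p\le C_pM^{-1/20}$.

Let $O_j$ be the oscillation of $\ell(\kappa_h)$ over $h\in[a_j,a_{j+1}]$ and $\kappa\in\{K,L\}$. If $h\in[a_m,a_{m+1}]$, then $r(a_j)\le Cr(h)$ for every $j$ between $0$ and $m$. Telescoping therefore gives
$$\Xi_3:=\max_{\kappa\in\{K,L\}}\ \sup_{h>0}\frac{|\ell(\kappa_h)-\ell(K_{h_0})|}{r(h)}\le C\sum_j\frac{O_j}{r(a_j)},$$
and $|\Xi_3|_p\le C_pM^{-1/20}$. As $p$ is arbitrary, Markov's inequality shows that $\Xi_1,\Xi_2,\Xi_3\le M^{-1/40}$ with the required probability.

*Step 5: conclusion.* Put $\gamma=\langle g,q\rangle+\ell(K_{h_0})$. The second expression to be bounded in the lemma equals
$$e(h)=\langle\kappa_h*g-g,q\rangle+\ell(\kappa_h)-\ell(K_{h_0}),$$
and $|e(h)|\le C(\Xi_1+\Xi_3)r(h)$. The first equals
$$2e(h)+\langle\kappa_h*q,q\rangle+2\langle\kappa_h*\xi,q\rangle+2I(\kappa_h).$$
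Here $|\langle\kappa_h*q,q\rangle|\le\|q\|^2$, and by Lemma 1,
$$\|\kappa_h*\xi\|^2=\frac{\|\kappa\|^2}{h}\sum_{\rm early}w_i^2+2I((\kappa*\kappa)_h)\le Cr(h).$$
This proves the first two bounds. For the third, take $\theta=1$. Then $\hat\mu(u-h,u]\le2\mu(u-h,u]+2\sup_t|\xi[0,t]|$, and by (5.9) the supremum has $L^p$ norm at most $C_p\sqrt v$. □

**PROOF OF LEMMA 3.** We intersect the event of Lemma 1 with five events, each of probability at least $1-1/M$.

(a) For the empirical distribution function $F_n$ of a uniform sample, $P[F_n(x)\le Mx\text{ for all }x\ge0]\ge1-1/M$ [Daniels (1945)]. Apply this to the early deaths, after the transformation $t\mapsto\int_t^uG\,d\mu$. Every interval $I$ with right endpoint $u$ then contains at most $M\int_Id\mu/\omega$ deaths. The sets $\{\omega>y\}\cap(u-h,u]$ are such intervals. Integrating over $y>0$ and using $\hat\omega\le4\omega$,
$$\hat\mu(u-h,u]\le4M\mu(u-h,u]\quad\text{for all }h.$$

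(b), (c) The right side of (5.8), stopped at $X_{(n)}$, is nonnegative and has mean one when $S(t)>0$. Hence $E\hat P(t)\le S(t)$. For $\phi\ge0$ we get
$$E\int\phi\,d\hat\mu=E\int\phi\,(\hat P/S)\,d\mu\le\int\phi\,d\mu,$$
which is the inequality of Mauro (1985). Take $\phi=1_{(u,\infty)}$ and $\phi=1_{(u,\infty)}/\omega$. Markov's inequality gives the events that $W_+\le M\bar\mu(u)$ and that $W_i\le M^2\omega(X_i)$ for every late death.

(d) Under the map $t\mapsto\int_t^\infty d\mu/\omega$, each observation produces a late death with density $1/n$ on $(0,M)$. The expected number of pairs whose images lie within $M^{-2}$ of each other is at most $1/M$. If there is no such pair, any two late deaths $X_i<X_l$ satisfy $M^{-2}\le\mu(X_i,X_l]/\omega(X_i)$. With (c), this gives $W_i\le M^4\mu(X_i,X_l]$.

(e) The linear bound of Gill (1980, Section 3.2), with the roles of death and censoring interchanged, states that $P[\hat G\le MG\text{ on }[0,X_{(n)}]]\ge1-1/M$. On this event,
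$$\mu(u,Z]\le M\omega(Z)\le M^2\hat\omega(Z)\le M^2\sqrt V .$$

There are at most $2M$ late deaths. Hence $W_+\le\sqrt{2MV}$, and (a) and (d) give $\hat\beta(h)\le(8M+2M^5)\beta(h)$. □

**PROOF OF THEOREM 4.2.** Sufficiency is part of Theorem 4.1. For necessity we use the known tendency of cross-validation to choose tiny bandwidths when data are tied [Silverman (1986), Section 3.4.3]. The censoring will be arranged so that a few heavily weighted deaths can be nearly tied.

Suppose (T) fails for $f=f^0$. There are $c_0>0$, $h_k\to0$ and $t_k$ such that, with $m_k=\mu(t_k,t_k+h_k]$,
$$e_k:=m_k^2/h_k\ge c_0\Big(B(h_k)+\int_{t_k}^\infty f^2\Big)>0 .$$
Since $e_k\le\int_{t_k}^{t_k+h_k}f^2\to0$, we have $S(t_k)\to0$. Pass to a subsequence with $t_1>0$ and $S(t_{k+1})<m_k/2$. Choose $t_k'$ with $\mu(t_k,t_k']=m_k/2$. Then $t_k'<\min(t_k+h_k,t_{k+1})$. Put $y_k=S(t_k)/m_k\ge1$.

*The censoring law.* Let $G=1$ on $[0,t_1]$. Inductively set
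$$G=\frac1{n_km_k}\ \text{ on }(t_k,t_k'],\qquad G=\frac1{kn_k}\ \text{ on }(t_k',t_{k+1}],$$
and let $G=0$ where $S=0$. The integers $n_k$ are chosen as follows.

Let $\sigma$ and $\sigma^*$ carry the weights $W_i$ and $W_i^*$ of the deaths after $t_k$. With sums over those deaths, define
$$\Gamma(h)=\sum_{i,l}W_iW_lL_h(X_i-X_l)-2\sum_{i\ne l}W_i^*W_l^*K_h(X_i-X_l),$$
$$\overline{\mathrm{CV}}(h)=b_{t_k}(h)+\Gamma(h)+2\int L_h*f_{t_k}\,d\sigma-4\int K_h*f_{t_k}\,d\sigma^*,$$
$$\overline{\mathrm{ISE}}(h)=\|K_h*f_{t_k}+K_h*\sigma-f\|^2 .$$

Fix $k$ and let $n\to\infty$. By consistency of the Kaplan–Meier estimator and (2.1), both weighted measures restricted to $[0,t_k]$ converge weakly in probability to $f_{t_k}\,dt$, and their largest mass tends to zero. The translates of $K_h$ and $L_h$, for $h\ge h_k/k$, are uniformly bounded and equicontinuous. The measures $\sigma,\sigma^*$ have mass at most one. Hence
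$$\sup_{h\ge h_k/k}\Big\{\big|\mathrm{CV}+\|f\|^2-\overline{\mathrm{CV}}\big|+\big|\mathrm{ISE}-\overline{\mathrm{ISE}}\big|\Big\}\le\epsilon_n,$$
where $\epsilon_n\to0$ in probability and $\epsilon_n$ depends only on the two restricted measures. Their law depends on $G$ only through its values on $[0,t_k]$.

We can therefore choose $n_k>n_{k-1}$ so that $1/(n_km_k)<G(t_k)$, $y_k^2/n_k\le1/k$, and, with probability at least $1-1/k$ at sample size $n_k$,
$$\epsilon_{n_k}+1/n_k\le e_k,\qquad S(t_k)/2\le1-\hat\mu[0,t_k]\le2S(t_k). \tag{5.12}$$
This defines a discrete censoring law with sufficient follow-up.

*The cluster.* Since $2K(0)>\|K\|^2$, we can fix an integer $j\ge2$ and $d>0$ with
$$2j(j-1)\Big(\frac j{j+1}\Big)^2\min_{|x|\le d}K(x)>j^2\|K\|^2. \tag{5.13}$$
Fix a large integer $N$. Constants may now depend on $c_0$, but not on $N$ or $k$. There is an interval $I_k\subset(t_k,t_k']$ of length at most $h_k/N$ with $\mu(I_k)\ge m_k/(2N)$.

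At sample size $n_k$, the number of observations after $t_k$ is binomial with mean $y_k$. These observations are thus within total variation distance $y_k^2/n_k\le1/k$ of a Poisson process. For $k\ge2$ the expected counts are as follows:

- deaths in $I_k$: between $1/(2N)$ and $1/2$;
- observations censored at $t_k'$: $\lambda_k=S(t_k')(1/m_k-1/k)\in[y_k/4,y_k]$;
- all other observations after $t_k$: at most $1$.

Let $\Omega_k$ be the event that (5.12) holds, the first count equals $j$, the second is within $2\sqrt{\lambda_k}$ of $\lambda_k$, and the third is zero. By independence of the Poisson counts and Chebyshev's inequality, $\liminf_kP(\Omega_k)>0$.

On $\Omega_k$ we have $y_k/8\le Y(t_k+)\le(j+4)y_k$. No censoring occurs in $(t_k,t_k')$, so the $j$ deaths have a common weight
$$W=\frac{1-\hat\mu[0,t_k]}{Y(t_k+)}\asymp m_k.$$
By (2.1), their starred weights lie in $[jW/(j+1),W]$.

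*The selected bandwidth.* Work on $\Omega_k$, with $k$ large. We have $|\Gamma(h)|\le Cm_k^2/h$. By (5.3), the two integrals in $\overline{\mathrm{CV}}$ are at most $Cm_k(b_{t_k}(h)/h)^{1/2}$. Thus
$$\overline{\mathrm{CV}}(h)\ge-Cm_k^2/h\quad\text{for all }h.$$
Take $h'=h_k/(dN)\in[h_k/k,h_k]$. Then $b_{t_k}(h')\le Cb_{t_k}(h_k)\le Ce_k$. Since $L\le\|K\|^2$, (5.13) gives $\Gamma(h')\le-cNe_k$. Hence
$$\overline{\mathrm{CV}}(h')\le(-cN+C\sqrt N)e_k .$$
For large $N$, these two bounds and (5.12) force either $\hat h<h_k/k$ or $m_k^2/\hat h\ge cNe_k$. In both cases $\hat h\le Ch_k/N$.

Restricting the error to $(t_k,\infty)$ and keeping only one death in the estimator,
$$\mathrm{ISE}(\hat h)^{1/2}\ge W\|K\|(2\hat h)^{-1/2}-\Big(\int_{t_k}^\infty f^2\Big)^{1/2}\ge(c\sqrt N-C)\sqrt{e_k}.$$
On the other hand, $\mathrm{ISE}(h_k)\le\overline{\mathrm{ISE}}(h_k)+e_k\le Ce_k$. So the ratio in (4.1) is at least $cN$ on $\Omega_k$. The censoring law does not depend on $N$, and $N$ is arbitrary. □

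**PROOF OF THEOREM 4.3.** Fix $M$ so large that the events of Lemmas 1–3 hold together with probability at least $1-\varepsilon$, and that $CM^{-1/40}\le1/8$ in (5.6). Work on these events and put $R_*=\inf R_u$.

Clearly $\rho\le R_*$. Also $\min\{b(h),V/h\}\le CR_*$, because $b\asymp D+\rho$, where $D$ is nondecreasing, while $V/h$ decreases. So (5.4) and (5.7) give $\mathcal T^2\le C_MR_uR_*$. For large $n$, (5.6) then yields
$$\mathcal E\le R_u/2+C_MR_*.$$
It follows that $R_u(\hat h)\le C_MR_*$, and then $\mathrm{ISE}(\hat h)\le C_MR_*$.

Finally, (5.4), (5.5) and Lemma 3 give $|b_Z-b|\le C_M(bV/h)^{1/2}$. Hence $b\le2b_Z+C_MV/h$, and so $R_*\le C_M\inf R$. □
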